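# Morphological Neural Networks Compute Nonexpansive Functions of Fixed Dimension at Nearly Boolean Circuit Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A morphological neuron adds a weight to each of its inputs, which may be negated, and returns the maximum or minimum of the results. Without thresholds, networks of such neurons can approximate only functions that are nonexpansive in the maximum norm. The usual general construction spends on the order of $\varepsilon^{-d}$ neurons for accuracy $\varepsilon$ on $[0,1]^d$. In this paper we determine the cost of each individual nonexpansive function when $d$ is fixed. Up to a constant factor in the accuracy and a power of $\log(1/\varepsilon)$ in the size, the least number of synapses equals the size of the smallest Boolean circuit that evaluates the function. Increasing functions need no inhibitory synapses. It follows that analytic nonexpansive functions need only polylogarithmically many synapses, and that the optimal rate for those with $s$ bounded derivatives is $\varepsilon^{-d/s}$ up to logarithmic factors. The overhead must in general grow exponentially in a power of $d$, but it becomes polynomial if inhibition is allowed and the output may be scaled down by the factor $96(d+1)$. We also show that excitatory networks of polynomial size with one final threshold have the same power as polynomial-size monotone real circuits whose gates have polynomial precision and polynomial-size Boolean circuits.

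## 1. Introduction

Ritter and Sussner [20] proposed a general theory of neural networks in which a sum of products is replaced by a maximum of sums. They asked which of these two mechanisms underlies biological neurons, and showed that the second can simulate every Boolean circuit when thresholds are available. They also pointed out that this simulation leaves the efficiency of the model unexamined. Since a morphological neuron is already nonlinear, the question is sharpest when the signals are real and the thresholds are removed. How many maxima, minima, and additive weights does a given function require?

It is known which functions can be approximated. A network of this kind is nonexpansive in the maximum norm, and is therefore not a universal approximator [5, 7]. Conversely, every nonexpansive function satisfies

$$f(x)=\bigvee_c \big(f(c)-\|x-c\|\big), \tag{1}$$

a formula in the tradition of the representation theorems of Matheron [15] and Maragos [14]. Restricting $c$ to a grid gives a network with on the order of $\varepsilon^{-d}$ neurons. Ritter and Urcid [21] used a related covering argument for decision regions, as did Luo and Fan [13] and Zhang et al. [27] for Lipschitz functions. Such networks are essentially tables. Deep rectifier networks do much better: Yarotsky [26] showed that they multiply at cost $O(\log(1/\varepsilon))$ and approximate functions with $s$ derivatives at cost nearly $\varepsilon^{-d/s}$. We should stress that the models of [7, 13, 16] include linear layers or multiplicative scalings. The networks considered here contain neither.

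In this paper we show that, in fixed dimension, nonexpansiveness is the only obstacle to efficiency. Suppose that a Boolean circuit of size $S$ evaluates a nonexpansive function on $[0,1]^d$ to $K$ binary places. Then a morphological network with $C_dK^{6d}S$ synapses approximates it uniformly within $4\cdot2^{-K}$ (Theorem 3). A converse holds as well. Thus every efficient numerical algorithm for such a function can be turned into an efficient morphological network. To our knowledge, no such result was known even for smooth functions of one variable.

For large $d$ we prove that the overhead cannot be polynomial, unless the output is allowed to be scaled down (Theorems 4 and 5). We then characterize the Boolean functions decided by excitatory networks of polynomial size (Theorem 6).

Several of our tools have known antecedents. Repeated folding is used by Telgarsky [25] and Yarotsky [26], and is related to the logarithmic decomposition of structuring elements [18]. Digit extraction by networks appears in [1]. Obtaining complements by monotone operations recalls Berkowitz's treatment of slice functions [3]. The difficulty particular to our setting is that a morphological network cannot amplify. A digit read at a fine scale is a weak signal, and it cannot switch a strong one. Section 3 overcomes this by assembling the output from the finest scale upward.

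## 2. Computational Basis

We write $\|x\|=\max_i|x_i|$, $\operatorname{osc}x=\max_i x_i-\min_i x_i$, and $\mathbf 1=(1,\dots,1)$. Vectors are ordered coordinatewise, and *increasing* means order preserving. A function is *nonexpansive* if $|f(x)-f(y)|\le\|x-y\|$.

A neuron computes

$$a=\bigvee_j(\sigma_ja_j+w_j)\qquad\text{or}\qquad a=\bigwedge_j(\sigma_ja_j+w_j), \tag{2}$$

where $w_j\in\mathbb R$ and $\sigma_j\in\{1,-1\}$. Each $a_j$ is an input, an earlier neuron, or the constant $0$, which we call the *bias*. This is the generalized morphological perceptron of [20] with its hard limiter removed. A *network* is a finite acyclic system of such neurons. Its *size* is the number of synapses, that is, the total number of terms in Equation 2.

Every network computes a nonexpansive function. A network is *excitatory* if all $\sigma_j=1$, and then its function is increasing. An increasing function satisfying $F(x+t\mathbf 1)=F(x)+t$ is called *topical* [8]. We call a network topical if it is excitatory and does not use the bias. Multiplying all weights by $\lambda>0$ replaces the function $N(x)$ by $\lambda N(x/\lambda)$, so we may choose the unit of length freely.

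Boolean circuits use NOT gates and two-input AND and OR gates. Their size counts both gates and inputs. Integers are written in two's complement.

Our first tool is the triangle wave

$$\operatorname{tri}_P(t)=\operatorname{dist}(t+P,\,4P\mathbb Z)-P\qquad(P>0).$$

It satisfies

$$\operatorname{tri}_P(t+4Pj)=t\qquad(|t|\le P,\ j\in\mathbb Z). \tag{3}$$

Its absolute value is $\operatorname{dist}(t,2P\mathbb Z)$, and its sign alternates at the multiples of $2P$. Consequently, if $\beta$ is the digit of weight $2^b$ in $\lfloor t/Q\rfloor$, then

$$(-1)^\beta\operatorname{tri}_{2^{b-1}Q}(t)\ \ge\ \operatorname{dist}(t,Q\mathbb Z). \tag{4}$$

**Lemma 1.** *A topical network of size $O(\log(2+R/P))$ maps every pair $(u,v)$ with $|u-v|\le R$ to the two numbers*

$$\frac{u+v}2\pm\operatorname{tri}_P\Big(\frac{u-v}2\Big).$$

*Proof.* Write the pair as $(m+t,m-t)$. Adding opposite weights to its members translates $t$. Exchanging them replaces $t$ by $-t$, and taking their maximum and minimum replaces $t$ by $|t|$. None of these operations changes $m$.

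Choose the least $j\ge0$ with $R/2+P\le4P2^j$. Replace $t$ by $|t+P|$, and then apply $t\mapsto|t-4P2^i|$ for $i=j-1,\dots,0$. The latter steps preserve the distance to $4P\mathbb Z$ and leave $t$ in $[0,4P]$. Finish with $t\mapsto P-|t-2P|$. ∎

**Example 1.** Taking $P=\varepsilon$ gives a network of size $O(\log(1/\varepsilon))$ that averages two numbers of $[0,1]$ within $\varepsilon$. Depth is essential even for this task. On a single input $x$, a network of size $W$ and depth $L$ always returns one of at most $W^L$ expressions $\pm x+c$ or $c$, one for each path. Each is within $\varepsilon$ of $x/2$ only on an interval of length at most $4\varepsilon$. Hence approximating $x/2$ requires $W^L\ge1/(4\varepsilon)$.

Our second tool is digital control. We say that a pair of signals $(s_0,s_1)$ *carries the bit $\beta$ across* the interval $J=[l,u]$ if $s_\beta\ge u$ and $s_{1-\beta}\le l$. It then also carries $\beta$ across every subinterval of $J$.

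**Lemma 2.** *The following tasks are performed by topical networks that do not depend on $J$.*

(a) *If the inputs of a Boolean circuit of size $S$ are carried across $J$, then a network of size $O(S)$ carries its outputs across $J$.*

(b) *Fix $\eta>0$ and $j\ge0$. Let $\Delta$ be an integer with $-2^j\le\Delta<2^j$ whose digits are carried across $J$. A network of size $O(j+1)$ maps a signal $s$ to $s+\eta\Delta$ whenever $[s-\eta2^j,s+\eta2^j]\subseteq J$.*

*Proof.* For (a), NOT exchanges the two signals, the AND of $(s_0,s_1)$ and $(t_0,t_1)$ is $(s_0\vee t_0,\,s_1\wedge t_1)$, and OR is dual. Constant bits are obtained from any input bit and its complement.

For (b), let $(t_0^i,t_1^i)$ carry the digit of weight $2^i$ in $\Delta+2^j$. Subtract $\eta2^j$ from $s$, and for $i=0,\dots,j$ perform

$$s\longmapsto s\vee\big((s+\eta2^i)\wedge t_1^i\big).$$

All the intended partial sums lie in $J$. Hence this step adds $\eta2^i$ if the digit is $1$ and does nothing if it is $0$. ∎

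## 3. Exact Computation of Increasing Operators

In this section the signals are integers and their number $D$ is fixed. Implied constants may depend on $D$. We put

$$J(x,A)=[\min_i x_i-A,\ \max_i x_i+A].$$

We shall cover the input space by cells of width about $2^k$, for each scale $k$. There are exponentially many cells, but they will share a bounded number of subnetworks per scale. The next lemma lets one subnetwork serve a sparse lattice of cells. It moves whichever cell contains the input to a standard position and reports which cell it was.

For $D\ge2$, let $n$ be the least power of two with $n\ge D$, and let $\Gamma=\{c\in\mathbb Z^D:c_1=0\}$. For $c\in\Gamma$ define

$$\mu(c)=\Big\lfloor\frac{c_1+\dots+c_D}{n}\Big\rfloor,\qquad \rho(x,c)=\max_i|x_i-x_1-c_i|.$$

**Lemma 3.** *Fix an integer $A\ge1$ and set $M=8n(A+64)$. Let $K\ge1$, $0\le k\le K+1$, and $h=2^k$, and let $a\in\Gamma$ have entries in $\{0,\dots,M-1\}$. There is a topical network of size $O(K^2)$, the constant depending on $D$ and $A$, with the following property. Whenever $x\in\mathbb Z^D$ and $c$ satisfy*

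$$\operatorname{osc}x\le2^K,\qquad c\in h(a+M\Gamma),\qquad\rho(x,c)\le16h, \tag{5}$$

*the network, given $x$, outputs $y=x-c+\mu(c)\mathbf 1$ and carries the digits of $c$ across $J(y,Ah)$.*

*Proof.* Equation 5 gives $\|c\|<2^{K+6}$. Write $x-ha=\gamma+\xi$, where

$$\gamma=c-ha\in hM\Gamma,\qquad \xi=x-c,\qquad \operatorname{osc}\xi\le32h.$$

Pad these vectors to length $n$ by repeating their first coordinates. Set $P=(A+64)h$, so that $8P=hM/n$, and let

$$\Psi(u,v)=\frac{u+v}2+\operatorname{tri}_P\Big(\frac{u-v}2\Big).$$

By Equation 3,

$$\Psi(\alpha+s,\ \beta+t)=\frac{\alpha+\beta}2+s\qquad(\alpha,\beta\in8P\mathbb Z,\ |s-t|\le2P). \tag{6}$$

For each $i\le D$, form a complete binary tree of $\Psi$ units whose leaves are the $n$ coordinates of $x-ha$. Place coordinate $i$ leftmost and, if $i\ne1$, place coordinate $1$ next to it. The mean of $\gamma$ over any subtree lies in $8P\mathbb Z$. By Equation 6, each subtree therefore outputs this mean plus the value of $\xi$ at its leftmost leaf. The root outputs $\mu(\gamma)+\xi_i$, and adding the weight $\mu(ha)$ gives $y_i$.

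It remains to produce the digits. For $i\ne1$ write $\gamma_i=hMj_i$, and let $(u,v)$ be the inputs of the lowest leftmost unit of tree $i$. With $Q=hM/2$, the number $t=(u-v)/2$ is within $8h$ of $Qj_i$. Hence $\lfloor(t+Q/2)/Q\rfloor=j_i$.

Apply Lemma 1 and Equation 4 to $(u+Q/2,\,v-Q/2)$. For each digit of $j_i$ we obtain two signals on opposite sides of $(u+v)/2$, at distance at least $Q/2-8h$ from it, whose order gives the digit. Set $A'=(A+32)h$. Since $\Psi(u,v)$ is within $8h$ of $(u+v)/2$ and $Q/2-16h\ge A'$, clipping the two signals to $[\Psi(u,v)-A',\Psi(u,v)+A']$ makes them exactly $\Psi(u,v)\pm A'$.

Send each clipped signal up a copy of tree $i$ in place of $\Psi(u,v)$. Equation 6 still applies because $A'+32h\le2P$. The results are $y_i\pm A'$, and they carry the digit across $J(y,Ah)$. Lemma 2(a) now yields the digits of $c_i=h(a_i+Mj_i)$.

We have used Lemma 1 a total of $O(K)$ times, each at cost $O(K)$. ∎

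A shared subnetwork produces meaningless values when the input leaves its cells. These values have to be suppressed without amplification. The following lemma does this with functions of one variable fewer. We write $y[i\leftarrow r]$ for $y$ with its $i$th coordinate replaced by $r$.

**Lemma 4.** *Let $D\ge2$, let $\Phi:\mathbb Z^D\to\mathbb Z$ be topical with $\Phi(0)=0$, and let $r\ge1$ be an integer. Define*

$$G_i(y)=\max\Big\{z\in\mathbb Z:\ z\le r+\min_{j\ne i}y_j,\ \ \Phi\big((y-z\mathbf 1)[i\leftarrow r]\big)\ge0\Big\} \tag{7}$$

*and $G=\bigwedge_iG_i$. Then $G_i$ is a topical function of the variables other than $y_i$, and $0\le G_i(y)-\min_{j\ne i}y_j\le r$. Moreover,*

$$G(y)\ge\Phi(y)\ \text{ if }\operatorname{osc}y\le r,\qquad G(y)\le\Phi(y)\ \text{ if }\operatorname{osc}y>2r. \tag{8}$$

*Proof.* The value $z=\min_{j\ne i}y_j$ is admissible in Equation 7, which gives the bounds on $G_i$. The admissible set does not depend on $y_i$. It grows with $y$, and it is translated by $t$ when $t\mathbf 1$ is added to $y$. Thus $G_i$ is topical.

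We always have $\min y\le\Phi(y)\le\max y$. If $\operatorname{osc}y\le r$, then $q=y-\Phi(y)\mathbf 1$ lies in $[-r,r]^D$ and $\Phi(q[i\leftarrow r])\ge\Phi(q)=0$. Hence $z=\Phi(y)$ is admissible for every $i$.

If $\operatorname{osc}y>2r$, put $q=y-G(y)\mathbf 1$. All entries of $q$ are at least $-r$, so $q_i>r$ for some $i$. Then

$$q\ \ge\ q[i\leftarrow r]\ \ge\ (y-G_i(y)\mathbf 1)[i\leftarrow r].$$

Therefore $\Phi(y)-G(y)=\Phi(q)\ge0$. ∎

We can now give the central construction. For the sake of the induction, the function is allowed to depend on a string $p$ of parameter bits.

**Theorem 1.** *For every $D\ge1$ there are constants $A_D$ and $C_D$ with the following property. Let $K\ge1$, and let $F_p:\mathbb Z^D\to\mathbb Z$ be topical functions with $|F_p(0)|\le2^K$, indexed by bit strings $p$ of a common positive length. Suppose that a Boolean circuit of size $S$ computes $F_p(x)$ from $p$ and $x\in\{0,\dots,2^K\}^D$. Then a topical network of size at most $C_DK^{2D-2}S$ outputs $F_p(x)$ whenever $x\in\mathbb Z^D$, $\operatorname{osc}x\le2^K$, and the bits of $p$ are carried across $J(x,A_D2^K)$.*

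*Proof.* Put $A_1=2$ and $A_D=64A_{D-1}+128$. Note that $S\ge K$. It suffices to produce $F_p(x)-F_p(0)$. This number lies between $\min x$ and $\max x$, so Lemma 2 can then add $F_p(0)$ at cost $O(S)$. For $D=1$ the number is $x$ itself. Let $D\ge2$ and assume the theorem for $D-1$.

Replace $F_p(x)$ by $F_p\big(x\wedge(\min x+2^K)\mathbf 1\big)$. The new function is topical and agrees with the old one when $\operatorname{osc}x\le2^K$. It can be evaluated on all arguments of $O(K)$ digits by a circuit of size $O(S)$. We denote it by $F$, suppressing $p$. Set $A=32A_{D-1}$, take $M$ from Lemma 3, and define

$$\tau_c(x)=F(x)-F(c)+\mu(c)\qquad(c\in\Gamma).$$

For $0\le k\le K+1$ and each residue $a\in\Gamma/M\Gamma$ we construct a signal $N_{k,a}$. For all permitted $x$ and $p$ and all $c\in2^k(a+M\Gamma)$, it will satisfy

$$\begin{aligned}N_{k,a}&\le\tau_c(x)&&\text{if }\rho(x,c)\le16\cdot2^k,\\ N_{k,a}&=\tau_c(x)&&\text{if }\rho(x,c)<2^k.\end{aligned} \tag{9}$$

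Taking $c=0$ then shows that $N_{K+1,0}=F(x)-F(0)$, as required.

Fix $k$ and $a$, put $h=2^k$, and attach the network of Lemma 3 to $x$. To verify Equation 9 we may assume that $c$ satisfies Equation 5. We then have the vector $y$, and the digits of $c$ are carried across $J(y,Ah)$. So are the bits of $p$, because $\|y-x\|\le2^{K+7}$ and $Ah\le64A_{D-1}2^K$. The function $\Phi(v)=F(v+c)-F(c)$ is topical and vanishes at $0$, and

$$\tau_c(x)=\Phi(y),\qquad\rho(x,c)\le\operatorname{osc}y\le2\rho(x,c). \tag{10}$$

For $k=0$ let $N_{0,a}=\min y$. This is at most $\Phi(y)$. If $\rho(x,c)<1$, then all entries of $y$ are equal and equality holds. For $k\ge1$ we proceed in three steps.

*Step 1: combining the finer cells.* For $e\in\Gamma$ with $\|e\|\le8$, put $c_e=c+2^{k-1}e$ and $a_e=2a+e$ modulo $M\Gamma$. Then $c_e\in2^{k-1}(a_e+M\Gamma)$. The residue $a_e$ does not depend on $c$, so the wiring below is fixed. The integer

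$$\Delta_e=\tau_c(x)-\tau_{c_e}(x)=F(c_e)-F(c)+\mu(c)-\mu(c_e)$$

satisfies $|\Delta_e|\le8h$ and is computed from $p$ and $c$ by a circuit of size $O(S)$. Feed $N_{k-1,a_e}$ and the digits of $\Delta_e$ to the network of Lemma 2(b), with $\eta=1$ and $2^j=16h$. Call the output $H_e$, and put $H=\bigvee_eH_e$.

Since $\tau_c(x)\in J(y,0)$ and $A\ge24$, the input $\tau_{c_e}(x)$ would give the output $\tau_c(x)$. The network is increasing, so any smaller input gives at most $\tau_c(x)$.

Suppose that $\rho(x,c)\le4h$. Then $\rho(x,c_e)\le16\cdot2^{k-1}$ for every $e$, and $\rho(x,c_e)<2^{k-1}$ for

$$e=\big\lfloor(x-x_1\mathbf 1-c)/2^{k-1}\big\rfloor.$$

Equation 9 at level $k-1$ therefore gives

$$H=\tau_c(x)\qquad\text{if }\rho(x,c)\le4h. \tag{11}$$

*Step 2: computing the cutoff.* Apply Lemma 4 to $\Phi$ with $r=2h$. Each $G_i$ is a topical function of $D-1$ variables with parameters $(p,c)$, and $|G_i(0)|\le2h$. Binary search in Equation 7 evaluates it by a circuit of size $O(KS)$. We have $\operatorname{osc}y\le2^{k+5}$, and the parameters are carried across $J(y,A_{D-1}2^{k+5})$. The theorem for $D-1$, with $k+5$ in place of $K$, thus computes $G(y)$ at cost $O(K^{2D-3}S)$.

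*Step 3: applying the cutoff.* Set

$$N_{k,a}=H\wedge G(y).$$

If $\rho(x,c)\le4h$, then $N_{k,a}\le\tau_c(x)$ by Equation 11. If $\rho(x,c)>4h$, then $\operatorname{osc}y>2r$, and the same inequality follows from Equations 8 and 10. If $\rho(x,c)<h$, then $\operatorname{osc}y\le r$, so that $G(y)\ge\tau_c(x)=H$. This proves Equation 9.

There are $(K+2)M^{D-1}=O(K)$ signals $N_{k,a}$. Each adds $O(K^2+S+K^{2D-3}S)=O(K^{2D-3}S)$ synapses. ∎

Rounding can destroy monotonicity, so we need a version of Theorem 1 for arbitrary circuits. The repair by binary search in the next proof is a form of local monotonicity reconstruction [23, 11].

**Theorem 2.** *Fix $D$. Let $K\ge1$ and $X=\{w\in\mathbb Z^D:\|w\|<2^K\}$, and let $T:X\to\{0,1\}$ be computed by a Boolean circuit of size $S$. There is a topical network $N$ of size $O(K^{3D-1}S)$, integer valued on $X$, such that for all $w\in X$:*

(a) *if $T(w')=1$ for all $w'\in X$ with $w'\ge w$, then $N(w)\ge0$;*

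(b) *if $T(w')=0$ for all $w'\in X$ with $w'\le w$, then $N(w)<0$.*

*In particular, if $T$ is increasing, then $N(w)\ge0$ if and only if $T(w)=1$.*

*Proof.* On each line parallel to the $i$th axis, start with $l=-2^K$ and $u=2^K$. Evaluate $T$ at the midpoint, and move $u$ there if the value is $1$ and $l$ there if it is $0$. After $K+1$ steps, $u=l+1$. Define $T'(w)=1$ if and only if $w_i\ge u$.

The function $T'$ is increasing in $w_i$. If $T'(w)=1$, then $T$ equals $1$ at some point $w'\le w$. If $T'(w)=0$, then $T$ equals $0$ at some point $w'\ge w$. Raising the values of $T$ on a line cannot raise the final $u$, as one sees at the first step where the two searches differ. Hence $T'$ is increasing in every coordinate in which $T$ was.

Doing this for $i=1,\dots,D$ gives an increasing function $T^*$ with a circuit of size $O(K^DS)$. It equals $1$ under the hypothesis of (a) and $0$ under that of (b).

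Let $U$ be the set of integer points that are greater than or equal to $2^K\mathbf 1$ or to a point at which $T^*=1$. Membership in $U$ is tested with comparisons and one evaluation of $T^*$, and $U\cap X=\{T^*=1\}$. The function

$$F(x)=\max\{z\in\mathbb Z:\ x-z\mathbf 1\in U\}$$

is topical and satisfies $|F(x)-\min x|\le2^K$. Binary search evaluates it by a circuit of size $O(K^{D+1}S)$. Apply Theorem 1 with $K+1$ in place of $K$ and one dummy parameter bit, supplied by the signals $\max x+A_D2^{K+1}$ and $\min x-A_D2^{K+1}$. ∎

## 4. Approximation Capabilities of Morphological Neural Networks

Let $f:[0,1]^d\to[-1,1]$ be nonexpansive. The restriction on the range is met by subtracting $f(0)$. We compare two quantities:

- $W_f(\varepsilon)$ is the least size of a network $N$ with $|N-f|\le\varepsilon$ on $[0,1]^d$.
- $B_f(K)$ is the least size of a Boolean circuit that maps each $j\in\{0,\dots,2^K\}^d$ to an integer within $1$ of $2^Kf(2^{-K}j)$.

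If $f$ is not increasing, we present both $x$ and $-x$ to a topical network. To use Theorem 2 we must then assign suitable values to pairs $(u,v)$ with $v\ne-u$. Equation 1 would do so, but it requires a global optimization. The next lemma uses only $2^d$ values of $f$.

For $u,v\in\mathbb R^d$ put

$$m=\frac{u-v}2,\qquad r=\frac{u+v}2,\qquad\lambda=\frac{\max r+\min r}2.$$

Let $I=\{i:r_i\ge\lambda\}$. For $\sigma\in\{1,-1\}^d$ let $h^\sigma_i=m_i+\sigma_i|r_i-\lambda|$, and define

$$g(u,v)=\lambda+\max_{(\sigma_i)_{i\in I}}\ \min_{(\sigma_i)_{i\notin I}}f(h^\sigma). \tag{12}$$

**Lemma 5.** *Let $f:\mathbb R^d\to\mathbb R$ be nonexpansive and put $\iota(x)=(x,-x)$. For all $x\in\mathbb R^d$, $z\in\mathbb R$, and $w\in\mathbb R^{2d}$,*

$$\begin{aligned}w\ge\iota(x)+z\mathbf 1&\ \Longrightarrow\ g(w)\ge f(x)+z,\\ w\le\iota(x)+z\mathbf 1&\ \Longrightarrow\ g(w)\le f(x)+z.\end{aligned} \tag{13}$$

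*Proof.* The first hypothesis says that $|x_i-m_i|\le r_i-z$ for all $i$. Thus $z\le\min r$, and $|r_i-\lambda|\le\lambda-z$. For $i\in I$ choose $\sigma_i$ to be the sign of $x_i-m_i$. Then

$$|h_i^\sigma-x_i|=\big|\,|x_i-m_i|-(r_i-\lambda)\big|\le\lambda-z.$$

For $i\notin I$, either sign gives $|h_i^\sigma-x_i|\le(\lambda-r_i)+(r_i-z)=\lambda-z$. Hence the inner minimum in Equation 12 is at least $f(x)-(\lambda-z)$.

The second hypothesis says that $|x_i-m_i|\le z-r_i$, whence $|r_i-\lambda|\le z-\lambda$. Now choose $\sigma_i$ to be the sign of $x_i-m_i$ for $i\notin I$. The same computation gives $\|h^\sigma-x\|\le z-\lambda$, whatever the signs on $I$. Hence every inner minimum is at most $f(x)+z-\lambda$. ∎

The following theorem is our main result.

**Theorem 3.** *For every $d\ge1$ there is a constant $C_d$ such that, for every nonexpansive $f:[0,1]^d\to[-1,1]$ and every $K\ge1$,*

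$$W_f(4\cdot2^{-K})\le C_dK^{6d}B_f(K). \tag{14}$$

*If $f$ is increasing, an excitatory network achieves this bound. Conversely, with $W=W_f(2^{-K-2})+d$ and an absolute constant $C$,*

$$B_f(K)\le C\,W(K+\log W). \tag{15}$$

Equation 1 gives $\log W=O(dK)$. For fixed $d$, both comparisons therefore lose only a power of $K$.

*Proof.* Take $2^{-K}$ as the unit of length. Then $f$ is defined on $[0,2^K]^d$, $|f|\le2^K$, and the circuit has error at most $1$ at integer points. Extend $f$ to $\mathbb R^d$ by clipping each coordinate to $[0,2^K]$. This preserves nonexpansiveness and monotonicity.

In general let $D=2d$ and take $\iota$ and $g$ from Lemma 5. If $f$ is increasing, let $D=d+1$, $\iota(x)=(x,0)$, and $g(u,u_0)=u_0+f(u-u_0\mathbf 1)$ instead. This $g$ is topical, so Equation 13 holds in both cases.

Let $X=\{w\in\mathbb Z^D:\|w\|<2^{K+2}\}$. By rounding the arguments of $f$, a circuit of size $O(B_f(K))$ computes a function $\tilde g$ with $|\tilde g-g|\le2$ on $X$. Let $T(w)=1$ if and only if $\tilde g(w)\ge0$, and take $N$ from Theorem 2.

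Let $x$ be an integer point of the cube, and put

$$z_1=\lceil2-f(x)\rceil,\qquad z_2=\lceil-2-f(x)\rceil-1.$$

Both points $\iota(x)+z_i\mathbf 1$ lie in $X$. By Equation 13, $T=1$ at and above the first, and $T=0$ at and below the second. Hence

$$N(\iota(x))+z_1\ge0>N(\iota(x))+z_2,$$

so $|N(\iota(x))-f(x)|\le3$. Every point of the cube is within $1/2$ of an integer point, and both functions are nonexpansive. The error is therefore at most $4$ everywhere. Since $3D-1\le6d$, Equation 14 follows. In the increasing case $N\circ\iota$ is excitatory.

For the converse, return to the original unit and subtract from every neuron its value at $x=0$. All signals now lie in $[-1,1]$. The weights of each maximum neuron become nonpositive, with the largest equal to $0$, so its synapses of weight below $-2$ may be deleted. Minimum neurons are treated dually. Rounding the remaining weights to $K+\lceil\log_2W\rceil+O(1)$ binary places changes the output by at most $2^{-K-3}$. Each synapse is now simulated by $O(K+\log W)$ Boolean gates. Finally, add back the value at $0$ with error at most $2^{-K-3}$, and round to the nearest multiple of $2^{-K}$. ∎

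**Corollary 1.** *Fix $d$, and consider nonexpansive functions $f:[0,1]^d\to[-1,1]$ as $\varepsilon\to0$.*

(a) *If $f$ is computable in time polynomial in the number of digits, or is analytic on a neighborhood of the cube, then $W_f(\varepsilon)\le(\log(1/\varepsilon))^{O(1)}$.*

(b) *Fix an integer $s\ge1$. Let $W_s(\varepsilon)$ be the maximum of $W_f(\varepsilon)$ over those $f$ whose partial derivatives of order at most $s$ are continuous and bounded by $1$. Then, for some $c>0$,*

$$\frac{c\,\varepsilon^{-d/s}}{\log^2(1/\varepsilon)}\ \le\ W_s(\varepsilon)\ \le\ \varepsilon^{-d/s}(\log(1/\varepsilon))^{O(1)}.$$

*Proof.* In (a) we have $B_f(K)\le K^{O(1)}$. For analytic $f$ this follows by truncating finitely many power series at degree $O(K)$.

In (b), a table of Taylor polynomials on cells of side proportional to $2^{-K/s}$ gives $B_f(K)\le2^{Kd/s}K^{O(1)}$. On the other hand, the class contains $2^{\Omega(2^{Kd/s})}$ functions at mutual uniform distance greater than $2^{2-K}$ [12]. No circuit serves two of them, and there are $2^{O(S\log S)}$ circuits of size at most $S$. Thus $B_f(K)=\Omega(2^{Kd/s}/K)$ for one of them, and Equation 15 applies. ∎

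Theorem 3 can also be applied unit by unit, with no restriction on the number of inputs.

**Corollary 2.** *Consider a classical feedforward network on $[0,1]^d$ with $m$ synapses. Suppose that each neuron computes $\phi(\sum_jw_ja_j+b)$, where $\sum_j|w_j|\le1$ and $\phi$ is the identity, the rectifier, $\tanh$, or the logistic function. For $0<\varepsilon\le1/2$, a morphological network of size $O(m\log^{C}(m/\varepsilon))$ approximates it uniformly within $\varepsilon$, the constants being absolute. If all $w_j\ge0$, this network can be taken excitatory.*

*Proof.* Subtract from each signal its value at $x=0$, so that all signals lie in $[-1,1]$. Split each neuron into a chain of units $(s,t)\mapsto\alpha s+\beta t$ with $|\alpha|+|\beta|\le1$, followed by a unit $t\mapsto\phi(t+b')-\phi(b')$.

These $O(m)$ units are nonexpansive, and they have circuits of size $K^{O(1)}$ uniformly in their constants. Indeed, when $|b'|$ exceeds a constant multiple of $K$, the last unit is within $2^{-K-2}$ of $0$ or of $t$. After rescaling its domain, replace each unit by a network from Theorem 3 with at most two inputs, and clip the output to $[-1,1]$. Errors at most add, so $K=O(\log(m/\varepsilon))$ suffices. ∎

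## 5. Morphological Networks with Many Inputs

The overhead in Equation 14 grows quickly with $d$. For classification only the sign of the output matters, and it is harmless to compute a small multiple of $f$. This makes the overhead polynomial. The proof uses $d+1$ diagonally shifted grids, a device familiar from computational geometry [4].

**Theorem 4.** *Let $\Lambda=96(d+1)$. For every nonexpansive $f:[0,1]^d\to[-1,1]$ and every $K\ge1$, there is a network $N$, possibly with inhibitory synapses, such that $|\Lambda N-f|\le2^{1-K}$ on $[0,1]^d$. Its size is $O(dK^2B_f(K))$ with an absolute constant.*

*Proof.* Rescale and extend $f$ as in the proof of Theorem 3. Let $\tilde f(c)$ be the value of the circuit at a nearest integer point of the cube, so that $|\tilde f(c)-f(c)|\le3/2$.

Put $n=d+1$ and $u_k=2^k/(8n)$. For $0\le k\le K$ and $0\le a<n$, cut space into cubes by the hyperplanes $x_i\in2^k(a/n+\mathbb Z)$. Let $c_{k,a}$ be the center of the cube containing $x$, and let

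$$\delta_{k,a}=\min_i\operatorname{dist}\big(x_i,\,2^k(a/n+\mathbb Z)\big).$$

For each $i$ this distance is less than $4u_k$ for at most one $a$. Hence, for each $k$, some $a$ has $\delta_{k,a}\ge4u_k$.

Lemma 1 applied to $(t,-t)$ computes $\pm\operatorname{tri}_P(t)$. By Equation 4, $O(dK^2)$ synapses suffice to compute $\delta_{k,a}$ and to carry the digits of the index of the cube across $[-\delta_{k,a},\delta_{k,a}]$.

Set $E_{k,a}=f(x)-\tilde f(c_{k,a})$, so that $|E_{k,a}|\le2^{k+1}$. We construct signals with

$$|\Lambda N_{k,a}-E_{k,a}|\le2\qquad\text{whenever }\delta_{k,a}\ge u_k. \tag{16}$$

We may take $N_{0,a}=0$. For the inductive step, fix an index $b$ at level $k+1$ and suppose that $\delta_{k+1,b}\ge u_{k+1}$. The integer $\Delta_a=\tilde f(c_{k,a})-\tilde f(c_{k+1,b})$ has absolute value at most $6\cdot2^k$. Use Lemma 2, with $\eta=1/\Lambda$ and $2^j=8\cdot2^k$, to add $\Delta_a/\Lambda$ to $N_{k,a}$, and call the output $H_a$.

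If $\delta_{k,a}\ge u_k$, this addition is correct, because $|N_{k,a}|\le4\cdot2^k/\Lambda$ and $12\cdot2^k/\Lambda=u_k$. In that case $|\Lambda H_a-E_{k+1,b}|\le2$ and $|H_a|\le u_k$. Define

$$N_{k+1,b}=\bigvee_a\big(H_a\wedge(\delta_{k,a}-2u_k)\big).$$

A term with $\delta_{k,a}<u_k$ is less than $-u_k\le E_{k+1,b}/\Lambda$. Every other term is at most $(E_{k+1,b}+2)/\Lambda$. A term with $\delta_{k,a}\ge4u_k$ equals $H_a$. This proves Equation 16.

Repeat the step once more at level $K+1$, with the fixed center $0$, which needs no digits and serves the whole cube. Then add the weight $\tilde f(0)/\Lambda$.

There are $O(dK)$ signals, and each costs $O(dK^2+B_f(K))$. Since $B_f(K)\ge dK$, the bound follows. ∎

Without attenuation, a polynomial overhead is impossible. A *monotone real circuit* has gates that are arbitrary increasing functions of at most two real arguments. Pudlák's lower bound [19], applied to the function of Tardos [24], gives the following fact (see also [6]). There are $\gamma_0>0$ and a polynomial-time computable sequence of increasing Boolean functions $\varphi_d$, defined for infinitely many $d$, such that every monotone real circuit for $\varphi_d$ has at least $2^{d^{\gamma_0}}$ gates. We transfer this bound to networks with inhibition by an argument analogous to the one for hazard-free circuits in [10].

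**Theorem 5.** *There are $\gamma>0$ and, for infinitely many $d$, increasing nonexpansive functions $f_d:[0,1]^d\to[0,1]$ such that $B_{f_d}(K)\le(dK)^{O(1)}$ for all $K\ge1$, but $W_{f_d}(1/5)\ge2^{d^\gamma}$.*

*Proof.* Let

$$f_d(x)=\bigvee_{b:\,\varphi_d(b)=1}\ \bigwedge_{i:\,b_i=1}x_i.$$

This is the largest $x_i$ such that $\varphi_d$ accepts the indicator vector of $\{j:x_j\ge x_i\}$, which gives the bound on $B_{f_d}$.

Suppose that a network $N$ of size $W$ has error at most $1/5$. Computing each neuron together with its negative gives a topical network $F$ of size $2W$ with $F(x,-x,0)=N(x)$. Write $\iota(x)=(x,-x,0)$, and for $b\in\{0,1\}^d$ put

$$w(b)=\big(\tfrac12b+\tfrac14\mathbf 1,\ -\tfrac12\mathbf 1,\ 0\big).$$

If $\varphi_d(b)=1$, then $x=(b+\mathbf 1)/2$ has $f_d(x)=1$ and $w(b)\ge\iota(x)-\frac14\mathbf 1$. Hence $F(w(b))\ge11/20$. If $\varphi_d(b)=0$, then $x=b/2$ has $f_d(x)=0$ and $w(b)\le\iota(x)+\frac14\mathbf 1$. Hence $F(w(b))\le9/20$.

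Thresholding $F(w(b))$ at $1/2$ therefore gives a monotone real circuit for $\varphi_d$ with $O(W+d)$ gates. ∎

## 6. Multilayer Morphological Perceptrons

We now restore a single hard limiter at the output. A network $N$ *decides* $\varphi:\{0,1\}^d\to\{0,1\}$ if $N(b)\ge0$ exactly when $\varphi(b)=1$. With inhibition, every Boolean circuit is simulated directly. Excitatory networks are special monotone real circuits, whose only gates are maximum, minimum, and addition of a constant.

Hrubeš and Pudlák [9] showed that general monotone real gates can be reduced to addition and arbitrary increasing functions of one variable. Beimel and Weinreb [2] eliminated monotone weighted threshold gates on Boolean inputs. Theorem 2 eliminates every efficiently computable increasing gate.

An *$(s,K,S)$-circuit*, where $K\ge1$, is a circuit on Boolean inputs with $s$ gates. Each gate is an increasing function from $\{0,\dots,2^K\}^2$ to $\{0,\dots,2^K\}$ that has a Boolean circuit of size at most $S$. These Boolean circuits may use negation.

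**Theorem 6.**

(a) *Every Boolean function computed by an $(s,K,S)$-circuit is decided by an excitatory network of size $O(s(sK)^9S)$.*

(b) *Every Boolean function decided by an excitatory network of size $W\ge2$, with arbitrary real weights, is computed by an $(s,K,S)$-circuit with $s=O(W)$ and $K,S=O(W\log W)$.*

*Proof.* For (a), put $R=2^{K+2}$. Number the gates $1,\dots,s$ in order of evaluation, and give the inputs the number $0$. We represent the value $\alpha$ of gate $j$ by the signal $R^{-j}\alpha$.

Suppose that gate $j$ applies $\psi$ to values $\alpha$ and $\beta$ with numbers $i,i'<j$. In the unit $R^{-j}$ the available signals are $R^{j-i}\alpha$ and $R^{j-i'}\beta$. Let $\langle t\rangle$ be $t$ rounded to the nearest element of $\{0,\dots,2^K\}$, with ties rounded up. Define

$$T(u,v,w)=1\iff\psi\big(\langle u/R^{j-i}\rangle,\ \langle v/R^{j-i'}\rangle\big)+w\ge0.$$

This function is increasing. Apply Theorem 2 with $D=3$ and $O(sK)$ digits to obtain a network $N$.

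For integers $z$ with $|z|\le2^K+1<R/2$, adding $z$ to the two signals does not change their rounded values. Hence

$$N(R^{j-i}\alpha,\,R^{j-i'}\beta,\,0)+z\ge0\iff\psi(\alpha,\beta)+z\ge0.$$

Since $N$ is integer valued, its output is exactly $\psi(\alpha,\beta)$ in the unit $R^{-j}$. Each gate costs $O((sK)^9S)$ synapses. Subtract $R^{-s}/2$ from the last signal.

For (b) we use the classical argument bounding threshold weights [17]. The output is a fixed expression, built from maxima and minima, in terms of the form $b_i+\ell(w)$ or $\ell(w)$. Here $\ell(w)$ is the sum of the weights along a path. The decisions therefore depend only on which linear forms with coefficients in $\{0,1\}$ are negative at $(1,w)$.

Introduce unknowns $(q,w')$. Require $q\ge1$, require the negative forms to be at most $-1$, and require the other forms to be at least $0$. A multiple of $(1,w)$ solves this system. By Cramer's rule and clearing denominators, it has an integer solution with $O(W\log W)$ digits.

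The network with weights $w'$ makes the same decisions on the inputs $qb$. Split its neurons into two-input gates and translate all signals to be nonnegative. ∎

Some restriction on the gates is necessary in (a), because every slice function has a monotone real circuit of linear size [22], while most slice functions require Boolean circuits of exponential size.

For the comparison between the two kinds of neuron raised in [20], our results have the following consequences:

- normalized sums of products and the standard activations can be replaced by maxima and minima of sums at polylogarithmic cost;
- in fixed dimension, morphological approximation of a nonexpansive function is nearly as economical as the best digital computation;
- in monotone networks of polynomial precision on Boolean inputs, hidden thresholds, rounding, and products of nonnegative signals give at most a polynomial saving.

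However, our networks are deep, their weights have many digits, and we provide no learning rule that finds them. We have not optimized the constant $C_d$ or the exponent $6d$. We also do not know the least attenuation for which the overhead in Theorem 4 remains polynomial.
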